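\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{coro}{\sc Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\bt}{\bm\theta}
\newcommand{\bH}{{\bf H}}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\orc}{\widehat{\bm\theta}^{\,o}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\begin{frontmatter}
\title{\textbf{The communication cost of efficient one-shot learning for high-dimensional sparse parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many bits each agent must send for a one-shot estimator of an $s$-sparse, $p$-dimensional regression coefficient to be as efficient as the oracle estimator, which pools all data and knows the support. The $K$ agents have different, well-conditioned designs, and the nonzero coefficients may be too small for any single agent to detect. The answer is $\min\{ps,K(p+s^2)\}$, so the cost for each agent grows with the number of agents. More generally, with $B$ bits the smallest relative mean squared distance to the oracle is $\min\{1,ps/B,\sqrt{K(p+s^2)/B}\}$. The lower bound covers all one-shot protocols. The upper bound comes from a polynomial-time method in which each agent tests which rows of its information matrix are worth sending. Risks are worst-case over designs, supports and magnitudes, and averaged over the signs of the coefficients. For arbitrary signs the lower bound is unchanged, and the upper bound on the cost of efficiency holds with $K^6$ in place of $K$.
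\end{abstract}

\begin{keyword}
distributed learning \sep sparse regression \sep oracle efficiency \sep communication lower bound
\end{keyword}
\end{frontmatter}

\section{Introduction}

In distributed learning, $K$ agents hold separate samples and a central server estimates a parameter they share. One-shot learning is its most economical form: every agent sends one message and receives no reply. It suits settings such as multi-site studies, where each further exchange is slow or needs approval.

Existing one-shot methods for a sparse $p$-dimensional parameter mostly fall into two groups. Methods in the first group send a few vectors. \cite{lee} and \cite{battey} average debiased lasso estimates and attain the centralized rate when $K$ is not too large, and \cite{lu} weight each coordinate by its inverse variance in the estimator WAVE. Averaging can attain the right rate and still lose a constant factor, as \cite{dobriban} quantified for dense regression. Methods in the second group, such as the weighted least-square estimator (WLSE) of \cite{zhu}, send the whole information matrix. They are efficient but cost order $p^2$. Other approaches send sketches of the data \citep{shashank} or use further rounds \citep{wang,jordan,fonseca}.

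Lower bounds are known at these two ends. \cite{braverman} showed that about $\min\{n,p\}$ bits per agent are needed for the centralized rate in sparse regression, where $n$ is the local sample size. \cite{arjevani} showed that minimizing a sum of dense quadratics in one round needs order $p^2$ bits. Neither result identifies the cost of efficiency under sparsity.

\cite{lu} asked whether a one-shot method can combine statistical efficiency with a low communication cost. We take up the quantitative form of their question: what is the shortest message with which the server can match the pooled oracle estimator?

We answer it for the Gaussian linear model with at most $s$ nonzero coefficients. Up to logarithmic factors, the cost per agent is
\begin{equation}\label{Bstar}
B_\star=\min\{ps,\;K(p+s^2)\}.
\end{equation}
The result has two sides.
\begin{enumerate}
\item[(a)] A new row-screened estimator (RSE) is efficient at this cost. An agent cannot tell which coefficients are nonzero. It can nevertheless tell, for each row of its information matrix, whether omitting the small entries would bias the pooled estimate.
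\item[(b)] No one-shot protocol is efficient at a lower cost, even if all designs are nearly orthogonal. In particular, a fixed number of vectors cannot suffice once $s$ and $K$ both exceed a power of the logarithm, although one vector already gives the oracle rate.
\end{enumerate}

Methodologically, RSE uses the responses to decide how the design is compressed. This is how it goes below the cost $ps$ of an unbiased sketch. Theoretically, we obtain the whole trade-off between bits and accuracy as a function of $p$, $s$ and $K$. The sharp statement averages over the signs of the coefficients, as in the generic sparse model of \cite{candes}, but allows any support and magnitudes. A separate theorem treats arbitrary signs.

We use the following notation. Matrices are bold upright and vectors are bold italic. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For an index set $\A$, $\bm v_\A$ is a subvector and ${\bf M}^\A$ a principal submatrix. A bar over a quantity indexed by agents denotes its average. The letters $c,C$ denote positive constants that depend only on the eigenvalue bound $\kappa$ below and may change from line to line.

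Section 2 develops the method, and Section 3 states the theory. Section 4 illustrates the resulting regimes, and Section 5 concludes. All proofs are in the Appendix.

\section{Methodologies}

Agent $j$ observes $\bm y_j={\bf X}_j\bm\beta_\star+\bm\xi_j$, with independent errors $\bm\xi_j\sim N(\bm0,\sigma_j^2{\bf I}_n)$. The $n\times p$ design ${\bf X}_j$ is fixed, and $({\bf X}_j,\sigma_j)$ is known to agent $j$ only. Put
\[
\bt=\sqrt n\,\bm\beta_\star,\qquad \bH_j={\bf X}_j^\top{\bf X}_j/(n\sigma_j^2),\qquad \A=\{a:\theta_a\ne0\}.
\]
The local least-square estimate of $\bt$ is $\bm z_j\sim N(\bt,\bH_j^{-1})$. The oracle estimator $\orc$ vanishes off $\A$. Its value on $\A$ and its mean squared error (MSE) are
\[
\orc_\A=\Big(\sum_j\bH_j^\A\Big)^{-1}\sum_j(\bH_j\bm z_j)_\A,\qquad V=\tr\Big(\sum_j\bH_j^\A\Big)^{-1}.
\]
Let $R\ge2$ be a known bound on $\|\bt\|_\infty$, and let $L=C_L\log(pKR)$ for a large constant $C_L$.

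The server can estimate the support by $\widehat\A=\{a:|\bar z_a|>\frac12\sqrt{L/K}\}$. Let $\bt^0$ equal $\bar{\bm z}$ on $\widehat\A$ and zero elsewhere. When $\widehat\A=\A$, one Newton step gives the oracle exactly:
\begin{equation}\label{newton}
\orc_\A=\bt^0_\A+(\bar\bH^\A)^{-1}\bm g,\qquad \bm g=\frac1K\sum_j\{\bH_j(\bm z_j-\bt^0)\}_\A.
\end{equation}
The difficulty is that the agents must compress $\bH_j$ without knowing $\A$. Independent centered errors in their contributions to $\bm g$ average out, so a small constant variance per coordinate is harmless. Systematic errors do not average out, and their squares must be small compared with $1/K$. RSE makes use of both allowances.

Given an accuracy $\epsilon\in[1/p,1]$, set
\[
\tau=\frac{\epsilon}{KL^2},\qquad t=\tau L,\qquad r_1=\frac{L^2}{\tau\epsilon},\qquad r_2=\frac{sL}{\epsilon}.
\]
We describe one agent and drop the index $j$. To \emph{sample an entry $h$ at rate $r$} means to replace it by $h/\pi$ with probability $\pi=\min\{1,rh^2\}$, and by zero otherwise \citep{achlioptas}. The result is unbiased with variance at most $1/r$. Using independent coins, the agent forms two sketches of $\bH$. The \emph{short sketch} $\bf G$ samples the entries with $|H_{ab}|>\tau$ at rate $r_1$ and sets the others to zero. The \emph{long sketch} $\bf F$ samples all entries at rate $r_2$.

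Next the agent computes
\begin{equation}\label{screen}
\widehat w_a=\sum_bQ_{ab}\Big\{1-\sqrt{1+2\Sigma_{bb}}\;e^{-z_b^2}\Big\},\qquad Q_{ab}=\min\{H_{ab}^2,\tau^2\},
\end{equation}
where $\bm\Sigma=\bH^{-1}$. It \emph{flags} row $a$ if $\widehat w_a>t$. The term in braces has mean $1-\exp\{-\theta_b^2/(1+2\Sigma_{bb})\}$. Thus $\widehat w_a$ measures how much signal is correlated with covariate $a$, without locating that signal. Only flagged rows of $\bf F$ are sent.

The server builds two matrices for each agent. Row $a$ of $\widehat\bH$ is taken from $\bf F$ if $a$ is flagged, and from $\bf G$ otherwise. Row $a$ of $\check\bH$ is taken from $\bf F$ if $a$ is flagged and
\[
\check v_a=\sum_{b\in\widehat\A}Q_{ab}F_{ab}/H_{ab}>\epsilon\qquad(0/0=0),
\]
and from $\bf G$ otherwise. With high probability, this second test removes the dependence of $\check\bH$ on the noise. Let $\mathcal C$ denote the convex set of symmetric matrices, of the appropriate size, with eigenvalues in $[1/\kappa,\kappa]$. Algorithm \ref{alg} summarizes the procedure.

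\begin{algorithm}[ht]
\caption{The row-screened estimator.}\label{alg}
\LinesNumbered
\KwIn{The local data sets and the accuracy $\epsilon$.}
\KwOut{The estimate $\widehat\bt$ of $\sqrt n\bm\beta_\star$.}
Agent $j$ soft-thresholds $\bm z_j$ at level $\sqrt L$ to obtain a pilot $\widetilde\bt_j$\;
It sends $\bm z_j$, $\widetilde\bt_j$, $\bH_j(\bm z_j-\widetilde\bt_j)$, the nonzero entries of ${\bf G}_j$, and the nonzero entries in the flagged rows of ${\bf F}_j$ together with the corresponding summands of $\check v_a$\;
The server computes $\widehat{\bm g}=K^{-1}\sum_j\{\bH_j(\bm z_j-\widetilde\bt_j)-\widehat\bH_j(\bt^0-\widetilde\bt_j)\}_{\widehat\A}$ and the Frobenius projection $\bf W$ of $K^{-1}\sum_j\check\bH_j^{\widehat\A}$ onto $\mathcal C$\;
It returns $\bt^0_{\widehat\A}+{\bf W}^{-1}\widehat{\bm g}$ on $\widehat\A$ and zero elsewhere, with coordinates clipped at $\pm(R+\sqrt L)$.
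\end{algorithm}

Transmitted numbers are rounded to multiples of $e^{-3L}$, and a message exceeding the budget is replaced by a default message. The \emph{unscreened version} omits ${\bf G}_j$, sends all of ${\bf F}_j$, and uses $\widehat\bH_j=\check\bH_j={\bf F}_j$. Pairing an exact gradient with a sketched Hessian is the idea of \cite{pilanci}. The new ingredient is the screening rule (\ref{screen}).

\textbf{\em Comparison with WAVE and WLSE.} WAVE uses only the diagonals of the $\bH_j^{-1}$. \cite{lu} state that it has the same MSE as WLSE. This is true for diagonal or proportional information matrices, but not in general. Take $K=p=2$, unit diagonals, and off-diagonal entries $\varrho$ in $\bH_1$ and $-\varrho$ in $\bH_2$. Then inverse-variance weighting has MSE $1/(1-\varrho^2)$, while WLSE has MSE $1$. Some off-diagonal information is therefore needed, and the next section determines how much.

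\section{Theoretical analysis}

We use the following conditions. The constants $C_L$ and $C_0$ are sufficiently large in terms of $\kappa$.
\begin{description}
\item[(C1)] $n\ge p$, and the eigenvalues of every $\bH_j$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$.
\item[(C2)] $1\le|\A|\le s$, and $\sqrt{L/K}\le|\theta_a|\le R$ for $a\in\A$.
\item[(C3)] $2\le s\le p/C_0$ and $K\ge C_0L^2$.
\end{description}
Condition (C1) is the type of eigenvalue condition used by \cite{lu}, and it imposes no relation between the designs. Condition (C2) asks that the nonzero entries of $\bm\beta_\star$ be at least $\sqrt{L/(nK)}$ in size, the usual scale for support recovery from the pooled sample. Condition (C3) is needed only for the lower bound. It leaves room for signals that the pooled sample can detect and a single agent cannot. There is no upper limit on $K$.

A \emph{$B$-bit protocol} lets every agent send one string of at most $B$ bits, after which the server outputs an estimate. Shared and private randomness and unlimited computation are allowed. Define
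\[
\mathcal D(B)=\inf\,\sup\frac{\E\|\widehat\bt-\orc\|^2}{V},\qquad
\mathcal E(B)=\inf\,\sup\frac{\E\|\widehat\bt-\bt\|^2}{V}-1 .
\]
The infimum is over $B$-bit protocols. The supremum is over designs, supports and magnitudes $|\theta_a|$ satisfying (C1) and (C2). Unless stated otherwise, $\E$ also averages over independent uniform signs of the $\theta_a$. Finally, put
\[
\Psi(B)=\min\left\{1,\ \frac{ps}{B},\ \sqrt{\frac{K(p+s^2)}{B}}\right\}.
\]

\begin{theorem}\label{upper}
Under (C1) and (C2), the following hold for every $\epsilon\in[1/p,1]$.
\begin{description}
\item[(1)] RSE uses at most $CL^5K(p+s^2)/\epsilon^2$ bits per agent and satisfies $\E\|\widehat\bt-\orc\|^2\le C\epsilon V$.
\item[(2)] The unscreened version uses at most $CL^2ps/\epsilon$ bits per agent and satisfies the same bound for every fixed sign pattern.
\end{description}
\end{theorem}

The next theorem shows that the better of these two versions is optimal up to logarithmic factors.

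\begin{theorem}\label{lower}
Under (C1)--(C3), if $pL\le B\le p^2/(C_0L^3)$, then
\begin{description}
\item[(1)] $\mathcal D(B)\ge c\,\Psi(L^3B)$;
\item[(2)] $\mathcal E(B)\ge c\,\Psi(L^3B)-CL/K$.
\end{description}
\end{theorem}

Theorem \ref{lower} holds for every $n\ge p$, so larger local samples do not remove the obstacle. Its proof bounds the Fisher information of a message and applies the van Trees inequality, following \cite{barnes}. The new step places the confounding signal in one of many blocks. The block size is chosen so that an agent cannot identify the block, while the bias it causes still matters after pooling.

\begin{coro}\label{main}
Assume (C1)--(C3), and let $B_\star$ be as in (\ref{Bstar}).
\begin{description}
\item[(1)] For $CpL\le B\le p^2/(C_0L^3)$,
\[
c\,\Psi(L^3B)\le\mathcal D(B)\le C\,\Psi(B/L^5).
\]
\item[(2)] If $pL\le B\le B_\star/L^3$, then $\mathcal E(B)\ge c$. If $B\ge CL^5B_\star/\epsilon^2$ with $\epsilon\in[1/p,1]$, then $\mathcal E(B)\le C\sqrt\epsilon$.
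\end{description}
\end{coro}

The lower bounds hold a fortiori for the worst sign pattern. The last theorem shows that the saving over $ps$ does not come from averaging over signs.

\begin{theorem}\label{worst}
Under (C1) and (C2), for every $\epsilon\in[1/p,1]$ there is a protocol with at most $CL^9K^6(p+s^2)/\epsilon^4$ bits per agent such that $\E\|\widehat\bt-\orc\|^2\le C\epsilon V$ for every fixed sign pattern.
\end{theorem}

\section{Illustration of the regimes}

Table \ref{tab} evaluates (\ref{Bstar}). Logarithmic factors are omitted throughout this section.

\begin{table}[ht]
\centering
\caption{Bits per agent that are necessary and sufficient for oracle efficiency.}\label{tab}
\begin{tabular}{lll}
\toprule
Sparsity & Number of agents & Cost\\
\midrule
$s\le\sqrt p$ & $K\le s$ & $pK$\\
$s\ge\sqrt p$ & $K\le p/s$ & $s^2K$\\
any & $K\ge\min\{s,p/s\}$ & $ps$\\
\bottomrule
\end{tabular}
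\end{table}

For example, let $s=p^{1/2}$ and $K=p^{1/10}$. WLSE sends $p^2$ bits, the unscreened version sends $p^{3/2}$, and RSE sends $p^{11/10}$. The last exponent cannot be improved.

It is useful to compare this with two rounds. After the server announces $\widehat\A$, each agent can send $\bH_j^{\widehat\A}$ and $(\bH_j\bm z_j)_{\widehat\A}$, for a total of $p+s^2$ bits. Giving up the second round multiplies this amount by $K$, until it saturates at $ps$.

\section{Concluding remarks}

This paper determines the cost of oracle efficiency in one-shot sparse regression up to logarithmic factors. A few vectors are not enough in general, and the full matrix is far more than is needed. The cost per agent increases with $K$ because the server becomes more sensitive to bias, while an agent's ability to detect the source of that bias stays the same.

The results have three limitations. First, for arbitrary signs the bounds match when $K\ge\min\{s,p/s\}$, and they match up to $p^{o(1)}$ when $KL=p^{o(1)}$. In between, the exponent of $K$ is only known to lie between $1$ and $6$, and the protocol of Theorem \ref{worst} takes exponential time. Second, the logarithmic factors have not been optimized, and we report no numerical experiments. Third, RSE assumes Gaussian errors, locally known noise levels and $n\ge p$. Extending the screening rule to Huber and likelihood losses, and to $p>n$, is left for future work.

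\section*{Appendix: Proof of main theorems}

The constants $c,C$ do not depend on $C_L$ or $C_0$, which are chosen last. In particular, $e^{-cL}$ can be made smaller than any fixed negative power of $pKRL$.

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}.} We prove result (1) in four steps and omit the index $j$ when one agent is considered. Define
\[
u_b=\min\{\theta_b^2,1\},\qquad w_a=\sum_bQ_{ab}u_b,\qquad v_a=\sum_{b\in\A}Q_{ab}.
\]
These quantities do not depend on the signs. We have $u_b\ge1/K$ on $\A$, and every row and column of $\bH$ has norm at most $\kappa$. Hence
\begin{equation}\label{basic}
v_a\le Kw_a,\qquad \sum_aw_a\le\kappa^2s,\qquad cw_a\le\E\widehat w_a\le w_a .
\end{equation}
In the analysis, $\bt^0$ and $\check v_a$ are defined with the true support, and $\check v_a$ is defined for every row.

\textit{Step 1: a good event and the message length.} Let $\Omega$ be the event that, for all agents and all $a$,
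\begin{enumerate}
\item[(i)] $|z_a-\theta_a|\le\sqrt L/2$, $|\bar z_a-\theta_a|\le\frac14\sqrt{L/K}$ and $|\widehat\theta^{\,o}_a-\theta_a|\le\sqrt L$;
\item[(ii)] $|\widehat w_a-\E\widehat w_a|\le t/2$;
\item[(iii)] $|\check v_a-v_a|\le(v_a+\epsilon)/4$;
\item[(iv)] row $a$ has at most $2\kappa^2r_1$ nonzero entries in $\bf G$ and at most $2\kappa^2r_2$ in $\bf F$, all bounded by $e^L$.
\end{enumerate}
Part (i) follows from Gaussian tail bounds. For (ii), $\widehat w_a$ is a Lipschitz function of $\bm z$ with constant $C(\sum_bQ_{ab}^2)^{1/2}\le C\tau$, so Gaussian concentration applies. For (iii), the random summands of $\check v_a$ are independent and lie in $[0,1/r_2]$. Since $\epsilon r_2\ge L$, Bernstein's inequality applies. Part (iv) follows from Chernoff's and Markov's inequalities. Thus $\mathbb P(\Omega^c)\le Cp^2Ke^{-cL}$. Let $\Omega_0$ be the event that (i) and (ii) hold. It does not involve the sampling coins.

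On $\Omega_0$ we have $\widehat\A=\A$, and (\ref{basic}) gives a constant $C_1$ such that
\begin{equation}\label{flags}
a\text{ flagged}\ \Rightarrow\ w_a>t/2,\qquad a\text{ not flagged}\ \Rightarrow\ w_a\le C_1t .
\end{equation}
So at most $2\kappa^2s/t$ rows are flagged. On $\Omega$, the number of transmitted entries is at most
\[
C(pr_1+sr_2/t)\le CL^4K(p+s^2)/\epsilon^2,
\]
and each costs $CL$ bits. This proves the claim on the length.

Ignore rounding for now, and put $\bm d=\orc_\A-\bt^0_\A$. By (\ref{newton}), on $\Omega$ and before clipping,
\begin{equation}\label{decomp}
(\widehat\bt-\orc)_\A={\bf W}^{-1}\big\{(\widehat{\bm g}-\bm g)+(\bar\bH^\A-{\bf W})\bm d\big\},\qquad\|{\bf W}^{-1}\|\le\kappa .
\end{equation}
By (i), clipping does not increase this error.

\textit{Step 2: the gradient.} Let $\delta_b=\theta_b$ if $|\theta_b|\le1$, and $\delta_b=\theta_b-\widetilde\theta_b$ otherwise. On $\Omega_0$ the pilot vanishes wherever $|\theta_b|\le1$. Therefore
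\[
\bm e:=\bt^0-\widetilde\bt=(\bt^0-\bt)+\bm\delta,\qquad e_b^2\le CLu_b .
\]
Let $\bf T$ retain the entries of $\bH$ with $|H_{ab}|\le\tau$, and let $\bf D$ be the diagonal indicator matrix of the unflagged rows. Then $\widehat\bH-\bH={\bf N}-{\bf DT}$, where, given the data, the entries of all ${\bf N}_j$ are independent and centered. We obtain
\begin{equation}\label{grad}
\widehat{\bm g}-\bm g=\frac1K\sum_j\big\{-{\bf N}_j\bm e_j+{\bf D}_j{\bf T}_j(\bt^0-\bt)+{\bf D}_j{\bf T}_j\bm\delta_j\big\}_\A .
\end{equation}

Consider the first term on $\Omega_0$. For a flagged row, the conditional variance of $({\bf N}\bm e)_a$ is at most $CLs/r_2=C\epsilon$. For an unflagged row, by (\ref{flags}), it is at most
\[
\frac{CL}{r_1}\sum_{b:|H_{ab}|>\tau}u_b\le\frac{CLw_a}{\tau^2r_1}\le C\epsilon .
\]
The average over the agents thus has second moment at most $C\epsilon/K$ per coordinate.

For the other two terms, (\ref{flags}) lets us restrict attention to the deterministic set of rows with $w_a\le C_1t$. For such a row,
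\[
\E\{{\bf T}(\bt^0-\bt)\}_a^2\le\kappa v_a/K\le\kappa w_a .
\]
Soft-thresholding is $1$-Lipschitz. Given the signs, the Gaussian Poincar\'e inequality therefore bounds the variance of $({\bf T}\bm\delta)_a$ by $\kappa\sum_{b:|\theta_b|>1}T_{ab}^2\le\kappa w_a$. The conditional mean of $\delta_b$ is an odd function of $\theta_b$ alone, and its square is at most $Lu_b$. Averaging over the signs removes the cross terms, so
\[
\E({\bf T}\bm\delta)_a^2\le(\kappa+L)w_a\le CLt=C\epsilon/K .
\]
This is the only use of random signs. By convexity over $j$, we conclude that
\[
\E\{\|\widehat{\bm g}-\bm g\|^21_\Omega\}\le C\epsilon|\A|/K .
\]

\textit{Step 3: the Newton matrix.} Let $\bH^*$ take row $a$ from $\bf F$ if $\check v_a>\epsilon$, and from $\bf G$ otherwise, regardless of the flag. It depends only on the coins. Under (iii), $\check v_a>\epsilon$ implies $v_a>\epsilon/2$, and $\check v_a\le\epsilon$ implies $v_a\le2\epsilon$. In the first case $w_a>\epsilon/(2K)=Lt/2>C_1t$, so the row is flagged on $\Omega$. Hence $\check\bH=\bH^*$ on $\Omega$.

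Restrict the rows to the columns in $\A$, and work under (iii). A row of ${\bf F}-\bH$ has expected squared norm at most $s/r_2\le\epsilon$. A row taken from $\bf G$ omits entries of total squared norm at most $v_a\le2\epsilon$. Given all ${\bf F}_j$, its sampling error is centered and independent across agents, with expected squared norm at most $v_a/(\tau^2r_1)\le2\epsilon K$. Averaging over the agents gives
\[
\E\Big\{\big\|K^{-1}\textstyle\sum_j(\bH_j^*)^\A-\bar\bH^\A\big\|_F^2\,1_{\rm(iii)}\Big\}\le C\epsilon|\A| .
\]
Projection onto $\mathcal C$ does not increase the distance to $\bar\bH^\A\in\mathcal C$. The vector $\bm d$ is centered Gaussian, has covariance at most $(C/K){\bf I}$, and is independent of the coins. Therefore
\[
\E\{\|(\bar\bH^\A-{\bf W})\bm d\|^21_\Omega\}\le C\epsilon|\A|/K .
\]

\textit{Step 4: conclusion.} Since $V\ge|\A|/(\kappa K)$, (\ref{decomp}) gives the required bound on $\Omega$. Because of clipping, $\E\|\widehat\bt-\orc\|^4\le Cp^2(R^2+L)^2$. By Cauchy--Schwarz, $\Omega^c$ contributes at most $1/(pK)\le C\epsilon V$.

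Rounding does not change $\widehat\A$ on $\Omega$. The rounded $\check v_a$ still depend only on the coins, and they still satisfy the two implications in Step 3, which hold with room to spare. All other operations are sums, products of numbers bounded by $e^L$, a contraction and a well-conditioned inversion. The effect of rounding is therefore negligible, which proves result (1).

For result (2), at most $Cpr_2$ entries are sent. The same steps apply with ${\bf D}_j=\bf0$ and $\bH_j^*={\bf F}_j$, so the signs play no role.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.} We use the van Trees inequality \citep{gill}. Suppose that $\bm\omega\in\mathbb R^m$ has a regular prior with information matrix ${\bf J}_0$, and that the data follow a regular model with information ${\bf J}(\bm\omega)$. Then every estimator satisfies
\begin{equation}\label{vt}
\E\|\widehat{\bm\omega}-\bm\omega\|^2\ge\tr\{{\bf J}_0+\E{\bf J}(\bm\omega)\}^{-1}\ge\frac{m^2}{\tr\{{\bf J}_0+\E{\bf J}(\bm\omega)\}} .
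\end{equation}
We apply it only with Gaussian or squared-cosine priors, and with Gaussian shift models or finite-valued channels applied to them. The regularity conditions hold in these cases.

Fix a protocol and condition on its shared randomness. Let $m,q,M$ be positive integers and $k=mq$, with
\begin{equation}\label{constraints}
2m\le s,\qquad 2kM\le p,\qquad k\ge L,\qquad\text{and either }M=1\text{ or }q\ge mL .
\end{equation}
They are chosen in Step 5.

\textit{Step 1: the prior.} Form $M$ blocks, each with $k$ target coordinates and $k$ confounder coordinates. Split each half of a block into $m$ groups of size $q$. Choose a block $J$ uniformly, and one coordinate uniformly from each of its $2m$ groups. Give the chosen coordinates independent copies of a symmetric variable $\vartheta$, where $|\vartheta|$ has the squared-cosine density on $[\rho,2\rho]$ and $\rho=L^{-1/2}$. All other coordinates are zero. Condition (C2) holds because $K\ge L^2$. Write $\bm\alpha$ and $\bm\eta$ for the target and confounder parts of $\bt$, and $\T$ for the support of $\bm\alpha$.

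Independently, let $\bG_0,\dots,\bG_K$ be independent block-diagonal matrices, each with $M$ standard Gaussian $k\times k$ blocks. Put
\[
{\bf S}_j=\gamma k^{-1/2}(\bG_0+\bG_j),\qquad{\bf S}_j'={\bf S}_j1\{\|{\bf S}_j\|\le5\gamma\},\qquad
{\bf Z}_j=\begin{pmatrix}{\bf I}&{\bf S}_j'\\{\bf0}&{\bf I}\end{pmatrix}.
\]
Pad ${\bf Z}_j$ with the identity on unused coordinates and with $n-p$ zero rows. Take ${\bf X}_j=\sqrt n\,{\bf Z}_j$ and $\sigma_j=1$. The singular values of ${\bf Z}_j$ lie in $[1-5\gamma,1+5\gamma]$, so (C1) holds for a suitable $\gamma=\gamma(\kappa)\le1/10$. The standard bound for the norm of a Gaussian matrix gives $\mathbb P({\bf S}_j'\ne{\bf S}_j)\le Me^{-k}\le pe^{-L}$.

\textit{Step 2: reduction to estimating a bias.} Define
\[
\bm\omega=\gamma k^{-1/2}(\bG_0\bm\eta)_\T\in\mathbb R^m .
\]
The normal equations for the target coordinates read $\orc_\T=(\bar{\bm y}-\bar{\bf S}'\widehat{\bm\eta}^{\,o})_\T$, where $\bar{\bm y}$ is restricted to the target rows. With $\bar\bG=K^{-1}\sum_{j\ge1}\bG_j$, it follows that
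\[
\bar{\bm y}_\T-\orc_\T-\bm\omega=\big\{\gamma k^{-1/2}\bar\bG\bm\eta+\bar{\bf S}'(\widehat{\bm\eta}^{\,o}-\bm\eta)+(\bar{\bf S}'-\bar{\bf S})\bm\eta\big\}_\T .
\]
Each of the three terms has second moment at most $Cm^2/(kK)=Cm/(qK)$. For the first, this is a direct calculation. For the second, $\widehat{\bm\eta}^{\,o}-\bm\eta$ is centered with covariance at most $(\kappa/K){\bf I}$ given $\bt$ and the designs, and it meets an $m\times m$ submatrix whose entries have second moment at most $C/k$. For the third, use Cauchy--Schwarz and the bound on $\mathbb P({\bf S}_j'\ne{\bf S}_j)$.

Append to each message the target rows of $\bm y_j$, truncated at $\pm e^L$ and rounded to multiples of $e^{-L}$. The resulting message $\Pi_j$ has at most $B+CpL\le CB$ bits. Subtracting $\widehat\bt_\T$ from the rounded $\bar{\bm y}_\T$ gives a function $\widehat{\bm\omega}$ of $(\Pi_1,\dots,\Pi_K,\bt)$ with
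\begin{equation}\label{reduce}
\E\|\widehat{\bm\omega}-\bm\omega\|^2\le2\E\|\widehat\bt-\orc\|^2+Cm/(qK).
\end{equation}

\textit{Step 3: an agent cannot locate the signal.} Fix $j$. Since $\|{\bf Z}_j\|\le2$, we may generate its data as
\[
\bm x=\bt+\bm\zeta/2,\qquad\bm y_j={\bf Z}_j\bm x+({\bf I}-{\bf Z}_j{\bf Z}_j^\top/4)^{1/2}\bm\zeta',
\]
with independent standard Gaussian vectors $\bm\zeta,\bm\zeta'$. Consequently,
\begin{equation}\label{markov}
\text{given }\bm x,\ \ \bt\text{ is independent of }(\bG_0,\bG_j,\Pi_j).
\end{equation}
Let $\ell(x)=\E_\vartheta\exp(4\vartheta x-2\vartheta^2)$, and for a group $g$ let $\Lambda_g=q^{-1}\sum_{b\in g}\ell(x_b)$. Given $\bm x$, the probability of a block is proportional to the product of its $\Lambda_g$. Given also $J$, the groups of block $J$ are independent, and $b\in g$ is chosen with probability $\ell(x_b)/(q\Lambda_g)$.

We claim that, on an event $\mathcal G$ determined by $\bm x$ and of probability at least $1-Cpe^{-cL}$, every block $i$ and every coordinate $b$ in it satisfy
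\begin{equation}\label{diffuse}
\mathbb P(J=i\mid\bm x)\le\frac CM,\quad
\mathbb P(\theta_b\ne0\mid\bm x,J=i)\le\frac Cq,\quad
|\E(\theta_b\mid\bm x,J=i)|\le\frac{C\rho^2|x_b|}{q}.
\end{equation}
If $\|\bm x\|_\infty\le\sqrt L$, then $e^{-8}\le\ell(x_b)\le e^8$. This gives the second bound. The third follows as well, because symmetry gives $|\E_\vartheta\vartheta e^{4\vartheta x-2\vartheta^2}|\le C\rho^2|x|$ for $|x|\le\sqrt L$.

For the first bound we may assume $q\ge mL$. Given $\bt$, the variables $\ell(x_b)1\{|x_b|\le\sqrt L\}$ are independent and bounded. Apart from at most one coordinate per group, they have mean $1-O(e^{-cL})$. By Hoeffding's inequality, with the stated probability all groups and blocks satisfy
\[
|\Lambda_g-1|\le C\sqrt{L/q},\qquad
\Big|\sum_{g\subset\text{block }i}(\Lambda_g-1)\Big|\le C\Big(\frac{\sqrt{kL}}q+\frac mq+me^{-cL}\Big)\le C .
\]
Since $|\log\Lambda_g-(\Lambda_g-1)|\le C(\Lambda_g-1)^2$, the product over each block lies between $c$ and $C$. This proves (\ref{diffuse}).

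\textit{Step 4: the information in one message.} Given $\bt$, write
\[
\bG_0=\bG_0^\perp+\frac{\sqrt k}{\gamma\|\bm\eta\|^2}\,\bm\omega\bm\eta^\top,
\]
where $\bm\omega$ is extended by zeros and $\bG_0^\perp$ is independent of $\bm\omega$. Condition on $(\bt,\bG_0^\perp)$. The prior of $\bm\omega$ is $N(\bm0,\gamma^2\|\bm\eta\|^2{\bf I}_m/k)$, whose information has trace at most $CkL$. Given $\bm\omega$, the messages are independent, and $\bm\omega$ affects $\Pi_j$ only by shifting the mean of $\bG_0+\bG_j$. The score of $\Pi_j$ is therefore
\[
\frac{\sqrt k}{\gamma\|\bm\eta\|^2}\,\E\{(\bG_j\bm\eta)_\T\mid\Pi_j,\bt,\bG_0\}.
\]
Let $I_j$ be its expected squared norm, and put $\widehat\bG=\E(\bG_j\mid\Pi_j,\bm x,\bG_0)$. By (\ref{markov}), conditioning further on $\bt$ does not change $\widehat\bG$. Jensen's inequality gives
\begin{equation}\label{info}
I_j\le\frac{Ck}{m^2\rho^4}\,\E\|(\widehat\bG\bm\eta)_\T\|^2 .
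\end{equation}

Given an event of probability $\pi$, the mean of a standard Gaussian vector has squared norm at most $2\log(1/\pi)$. This follows from Jensen's inequality and the moment generating function. Since $\bG_j$ is independent of $(\bm x,\bG_0)$, averaging over the message yields $\E\|\widehat\bG\|_F^2\le CB$.

Let $\bm\eta_i=\E(\bm\eta\mid\bm x,J=i)$. By (\ref{diffuse}), $\E\{\|\bm\eta_i\|^21_{\mathcal G}\}\le C\rho^4k/q^2$. On $\mathcal G$, the covariance of $\bm\eta$ given $(\bm x,J=i)$ is at most $(C\rho^2/q){\bf I}$. Indeed, the groups are independent, and within a group the second moment matrix is diagonal. Moreover, $\T$ and $\bm\eta$ are independent given $(\bm x,J)$. Using (\ref{markov}), and writing $\widehat\bG_a$ for row $a$, we obtain on $\mathcal G$
\[
\E\{\|(\widehat\bG\bm\eta)_\T\|^2\mid\Pi_j,\bm x,\bG_0\}\le\frac{C}{Mq}\sum_{i=1}^M\ \sum_{\text{targets }a\text{ of block }i}\Big\{(\widehat\bG_a\bm\eta_i)^2+\frac{\rho^2}q\|\widehat\bG_a\|^2\Big\}.
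\]
Jensen's inequality gives $\E\{(\widehat\bG_a\bm\eta_i)^2\mid\bm x\}\le\|\bm\eta_i\|^2$. It also bounds the contribution of $\mathcal G^c$ by $4m^2\rho^2\,\mathbb P(\mathcal G^c)\le\rho^4m^2/q$. Hence
\[
\E\|(\widehat\bG\bm\eta)_\T\|^2\le C\Big(\frac{\rho^4m^2}q+\frac{\rho^2B}{Mq^2}\Big),
\qquad\text{and by (\ref{info}),}\qquad I_j\le C\Big(m+\frac{LB}{Mk}\Big).
\]
Apply (\ref{vt}), average over $(\bt,\bG_0^\perp)$ by convexity of $1/x$, and use (\ref{reduce}). This gives
\begin{equation}\label{general}
\E\|\widehat\bt-\orc\|^2\ge\frac mK\left\{c\Big(1+\frac{LB}{Mkm}+\frac{Lq}K\Big)^{-1}-\frac Cq\right\}.
\end{equation}

\textit{Step 5: proof of result (1).} Let $\psi=\Psi(L^3B)$ and $q_0=\lfloor K/(L\psi)\rfloor$. The definition of $\Psi$, the range of $B$ and (C3) give
\[
\psi L^3B\le ps,\qquad\psi^2L^3B\le K(p+s^2),\qquad\frac ps\ge\frac{C_0}\psi,\qquad q_0\ge\frac{C_0L}{2\psi},\qquad p\ge C_0L^4 .
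\]
We distinguish three cases.
\begin{itemize}
\item If $sq_0\ge p$, take $M=1$, $m=\lfloor s/2\rfloor$ and $q=\lfloor p/s\rfloor$. Then $Mkm\ge cps$.
\item If $sq_0<p\le s^2$, take $M=1$, $m=\lfloor s/2\rfloor$ and $q=q_0$. Then $Mkm\ge cs^2K/(L\psi)$.
\item If $sq_0<p$ and $s^2<p$, take $q=q_0$, $m=\min\{\lfloor s/2\rfloor,\lfloor q_0/L\rfloor\}$ and $M=\lfloor p/(2k)\rfloor$. Then $Mkm\ge cp\min\{s,K/(L^2\psi)\}$.
\end{itemize}
In each case (\ref{constraints}) holds, and
\[
\frac{LB}{Mkm}\le\frac C\psi,\qquad\frac{Lq}K\le\frac1\psi,\qquad q\ge\frac{C_0}{2\psi}.
\]
For large $C_0$, (\ref{general}) is thus at least $c\psi m/K$. Also $V\le2\kappa m/K$. Under the prior, the signs are uniform and independent of the designs, support and magnitudes. Result (1) follows.

\textit{Step 6: proof of result (2).} Condition on the designs, support and signs. Let $\bt^{\rm B}$ be the posterior mean given all the data, and let $r$ be its Bayes risk. The prior information is $CL\,{\bf I}$, so (\ref{vt}) gives $r\ge V(1-CL/K)$. By orthogonality, $\E\|\orc-\bt^{\rm B}\|^2=V-r\le CLV/K$. Hence
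\[
\E\|\widehat\bt-\bt\|^2=r+\E\|\widehat\bt-\bt^{\rm B}\|^2\ge V+\tfrac12\E\|\widehat\bt-\orc\|^2-CLV/K .
\]
Averaging over the conditioning and using Step 5 completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{main}.} The lower bound in (1) is Theorem \ref{lower}. For the upper bound, put $\epsilon=C\Psi(B/L^5)$, which is at least $1/p$. If $\epsilon\le1$, one of the two versions in Theorem \ref{upper} fits the budget. Otherwise the agents send only $\bm z_j$, and the server returns the clipped $\bt^0$. Its mean squared distance to $\orc$ is at most $CV$, by the bound on $\bm d$ above.

For (2), $B\le B_\star/L^3$ implies $B\le p^2/(C_0L^3)$ and $\Psi(L^3B)=1$, while $L/K\le1/C_0$. Theorem \ref{lower} then gives the first claim. The second follows from Theorem \ref{upper} and the triangle inequality in $L^2$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{worst}.} Put $\mu=\epsilon/(KL)$. If $\mu^2<1/p$, the budget allows each agent to send $\bm z_j$ and all of $\bH_j$, and the server applies (\ref{newton}) with clipping. Otherwise run RSE with accuracy $\mu^2$, so that $\tau=\mu^2/(KL^2)$, with three changes.

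\textit{Step 1: remove the large entries.} We use an energy-decrement argument in the manner of \cite{frieze}. Start from ${\bf P}={\bf I}$. While some $|H_{ab}-P_{ab}|$ exceeds $\tau$, move $P_{ab}=P_{ba}$ by $\tau$ toward $H_{ab}$, and project $\bf P$ onto $\mathcal C$. Each move decreases $\|\bH-{\bf P}\|_F^2$ by at least $\tau^2$, so there are at most $\kappa^2p/\tau^2$ moves. The agent sends their positions and signs, and the server reconstructs $\bf P$.

The residual ${\bf T}=\bH-{\bf P}$ satisfies $\|{\bf T}\|\le\kappa$ and $|T_{ab}|\le\tau$. The weights $Q_{ab}$, the sketches and $\check v_a$ are now formed from $\bf T$ in place of $\bH$, so that ${\bf G}=\bf0$. The server adds $\bf P$ to $\widehat\bH$ and $\check\bH$.

\textit{Step 2: split the noise.} The agent draws $\bm\zeta\sim N(\bm0,\bH^{-1})$. The vectors $\bm z'=\bm z+\bm\zeta$ and $\bm z''=\bm z-\bm\zeta$ are independent $N(\bt,2\bH^{-1})$. The pilot and the flags are computed from $\bm z'$, with $\bm\Sigma=2\bH^{-1}$ in (\ref{screen}).

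The proof of Theorem \ref{upper} used only that the sketched matrix has rows and columns of norm at most $\kappa$, and that the pilot and flags come from a Gaussian vector with mean $\bt$ and bounded covariance. For fixed signs, it therefore controls every term except ${\bf D}_j{\bf T}_j\bm\delta_j$ in (\ref{grad}).

\textit{Step 3: estimate the remaining term.} We combine Maurey's empirical method \citep{pisier} with minimum distance estimation \citep{yatracos}. Let $h=2\sqrt L/\mu$. For each power of two $s'<2s$, let $\mathcal N$ be the set of vectors in $\{0,\pm h\}^p$ with at most $2\mu s'$ nonzero entries. Let $\|\bm v\|_{[s']}$ be the largest Euclidean norm of at most $s'$ coordinates of $\bm v$. For each pair $\bm\nu,\bm\nu'\in\mathcal N$, choose an $s'$-sparse unit vector $\bm f$ with
\[
\bm f^\top{\bf DT}(\bm\nu-\bm\nu')=\|{\bf DT}(\bm\nu-\bm\nu')\|_{[s']}.
\]
The agent sends ${\bf DT}\widehat{\bm\nu}$, where $\widehat{\bm\nu}\in\mathcal N$ minimizes
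\[
\phi(\bm\nu)=\max_{\bm f}|\bm f^\top{\bf DT}(\bm z''-\widetilde\bt-\bm\nu)| .
\]
The server selects $s'$ with $|\widehat\A|\le s'<2|\widehat\A|$. It subtracts from $\widehat{\bm g}$ the average of the corresponding vectors, restricted to $\widehat\A$.

Condition on a value of $\bm z'$ satisfying the local bounds in (i) and (ii). Then $\bm\delta=\bt-\widetilde\bt$ is supported on $\A$, and $|\delta_b|\le2\sqrt L$. Unflagged rows have $\sum_{b\in\A}T_{ab}^2\le KC_1t=C_1\mu^2/L$.

Independently for each $b$, let $\nu_b=h\,\mathrm{sign}(\delta_b)$ with probability $|\delta_b|/h\le\mu$, and $\nu_b=0$ otherwise. By Markov's inequality, $\bm\nu\in\mathcal N$ with probability at least $1/2$. Each coordinate of ${\bf DT}(\bm\nu-\bm\delta)$ is a centered sum with variance at most $C\mu$ and summands bounded by $\tau h\le2\mu L^{-3/2}$. By Bernstein's inequality and a union bound, there is a $\bm\nu^*\in\mathcal N$ with
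\[
\|{\bf DT}(\bm\nu^*-\bm\delta)\|_\infty\le C\sqrt{\mu L}.
\]
If $2\mu s'<1$, then $\widehat{\bm\nu}=\bm\nu^*=\bm0$. Otherwise,
\[
\|{\bf DT}(\widehat{\bm\nu}-\bm\nu^*)\|_{[s']}\le2\phi(\bm\nu^*)\le C\sqrt{s'\mu L}+2\max_{\bm f}|\bm f^\top{\bf DT}(\bm z''-\bt)| .
\]
The maximum is over at most $|\mathcal N|^2$ centered Gaussian variables of bounded variance. Its second moment is at most $C\log(2|\mathcal N|)\le Cs'\mu L$. In both cases,
\[
\E\big[\|\{{\bf DT}(\widehat{\bm\nu}-\bm\delta)\}_\A\|^2\mid\bm z'\big]\le Cs'\mu L\le C\epsilon|\A|/K .
\]
Convexity over $j$ and (\ref{decomp}) give the risk bound. The message length is at most
\[
CLp/\tau^2+CL^5K(p+s^2)/\mu^4+CpL^2\le CL^9K^6(p+s^2)/\epsilon^4 .
\]
\hfill$\square$

\end{document}
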